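\documentclass[11pt,a4paper]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\setlist[enumerate]{label={\rm(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm E}
\newcommand{\Pp}{\mathrm P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\fC}{\mathfrak C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}

\title{Time Monotonicity of Exercise Boundaries\\ for Multiple-Exercise American Put Options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the finite-horizon American put with $m\ge2$ optional exercise rights and a fixed refractory period $\delta>0$, in the Black--Scholes model with a positive interest rate and no dividends.
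Ano showed that optimal exercise is governed by a boundary that is locally Lipschitz between the deadlines $T-j\delta$, and left open whether this boundary is monotone in time there.
We prove that it is strictly increasing between consecutive deadlines, for every $m$.
More precisely, on each such interval on which at least two rights are usable, its ratio to the classical one-right boundary is strictly increasing.
The boundaries are also infinitely differentiable away from the deadlines and strictly ordered by the number of usable rights, and they jump strictly downward whenever a right is lost.
The proof compares the slope of a Gittins-type index for blocks of rights with the slope of the one-right value.
Finally, we show that for small interest rates, Poisson termination of the contract removes some points from the exercise region.
\end{abstract}

\section{Introduction}
The exercise boundary of the finite-horizon American put rises as maturity approaches; see \cite{Jacka,PS}.
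The reason is that the value falls with time while the payoff stays fixed.
This paper establishes the corresponding property, between deadlines, for a put that may be exercised up to $m$ times with a refractory period $\delta$ after each exercise.
In that problem the stopping reward contains the value of the remaining rights, so the value and the reward both fall with time.

Carmona and Touzi \cite{CT} reduced multiple stopping in continuous time to a sequence of single-stopping problems and solved the perpetual Black--Scholes case.
With finite maturity $T$, a right is lost at each deadline $d_j:=T-j\delta$, and the resulting jumps of the value process were treated by Bender \cite{Bender}.
De Angelis and Kitapbayev \cite{DK} obtained monotone boundaries for a different contract, in which every right must be used before maturity.

Our starting point is the work of Ano \cite{Ano} on the contract in which unused rights may expire.
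There it is proved that the stopping region lies below a single curve $b^{[m]}$, that $b^{[m-1]}\le b^{[m]}$, and that $b^{[m]}$ is locally Lipschitz between deadlines.
A random walk version appears in \cite{AnoGRW}, and an extension to It\^o diffusions under a single-crossing hypothesis appears in \cite{AnoIto}.
Monotonicity of $b^{[m]}$ between deadlines is observed numerically in \cite{Ano} and is left open in Remark~5.13 of that paper, even for $m=2$.
We know of no later proof.
The usual approach to such a question is to show that the value minus the reward is monotone in time; see \cite[Corollary~5.12]{Ano}, and \cite{Milazzo} for related criteria.
Proposition~\ref{prop:fail} shows that here this condition fails for every $m\ge2$.

Our main result, Theorem~\ref{th:main}, settles the question in a stronger form.
In the model of \cite{Ano}, with $r>0$ and no dividends, the ratio $b^{[m]}/b^{[1]}$ is strictly increasing on every deadline strip on which at least two rights are usable.
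Away from the deadlines $b^{[m]}$ is of class $C^\infty$, and
\begin{align*}
 \frac{\mathrm d}{\mathrm dt}\log b^{[m]}(t)\ge\frac{\mathrm d}{\mathrm dt}\log b^{[1]}(t)>0 .
\end{align*}
We also show that the ordering of the boundaries is strict as long as the additional right is usable, so that the jumps at $d_1,\dots,d_{m-1}$ all occur.

The proof works with blocks of rights.
Postponing the first exercise also postpones the later ones, and this creates a time-dependent running cost.
We average the excess values of several rights exercised back to back, and then minimize over the random length of this block.
The minimum is an index with the same zero set as the excess value.
In the continuation region a minimizing block carries no time-dependent cost, so the index is a supersolution of the one-right equation.
The main step is to show that, at equal heights, the index is at least as steep as the one-right excess value.
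A comparison with translates of the latter then gives the theorem.

The index has the form introduced by Gittins \cite{Gittins}.
Comparison of slopes at equal heights goes back to \cite{KPP}; see also the phase-plane method of \cite{FM}.
For one right our argument returns the convexity of $\log b^{[1]}$, which is due to Ekstr\"om \cite{Ekstrom} and to Chen, Chadam, Jiang and Zheng \cite{CCJZ}.
The passage from Lipschitz to $C^\infty$ follows Schaeffer's bootstrap \cite{Schaeffer}.
A general probabilistic passage from Lipschitz to $C^1$ is given by De Angelis and Lamberton \cite{DL}.

Finally, \cite[Section~7.3]{Ano} asks whether random termination of the contract always raises the multiple-exercise boundary.
For Poisson termination and small $r$ we exhibit points that belong to the exercise region without termination but not to the one with termination.

Section~\ref{sec:model} describes the model and the slope of the one-right value.
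Section~\ref{sec:multiple} states the results taken from \cite{Ano}.
Section~\ref{sec:blocks} proves the steepness property, and Section~\ref{sec:boundary} derives the main theorem.
Section~\ref{sec:termination} deals with random termination.
The bootstrap is carried out in the appendix.

\section{Model and American put}\label{sec:model}
Fix $r,\sigma,K,T>0$ and a Brownian motion $B$.
The asset follows $\dd X_t=rX_t\dd t+\sigma X_t\dd B_t$, and the payoff is $g(x):=(K-x)^+$.
For the log-price $z=\log x$ put $\mu:=r-\sigma^2/2$, $Y_u:=\mu u+\sigma B_u$, and
\begin{align*}
 \cA\phi:=\tfrac12\sigma^2\phi_{zz}+\mu\phi_z-r\phi,\qquad
 \cP_u\phi(z):=e^{-ru}\E[\phi(z+Y_u)].
\end{align*}
Note that $\cA e^z=0$.
The one-right value is $V^{[1]}(t,x):=\sup_{\tau\le T-t}\E_{t,x}[e^{-r\tau}g(X_{t+\tau})]$, where $\tau$ runs over stopping times.

\begin{theorem}[One-right American put; see \cite{Jacka,PS}]
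There is a continuous nondecreasing function $b^{[1]}:[0,T]\to(0,K]$, equal to $K$ only at $T$, such that for $t<T$ we have $V^{[1]}(t,x)=g(x)$ exactly when $x\le b^{[1]}(t)$.
Stopping at the first entry into this region is optimal.
The derivative $V^{[1]}_x$ is continuous for $t<T$, and above the boundary $V^{[1]}$ is a smooth solution of the Black--Scholes equation.
\end{theorem}

Write
\begin{align*}
 v_1(s,z):=V^{[1]}(T-s,e^z),\qquad \beta_1(s):=\log b^{[1]}(T-s),\qquad w_1:=v_1+e^z-K .
\end{align*}
These functions do not depend on $T$, so they are defined for all $s\ge0$.
For $s>0$ and $z>\beta_1(s)$ we have $(\partial_s-\cA)w_1=-rK$.
We shall need the slope of $w_1$ as a function of its height.

\begin{lemma}[Slope profile]\label{lem:profile}
For $s>0$, $w_1(s,\cdot)$ is an increasing bijection of $[\beta_1(s),\infty)$ onto $[0,\infty)$.
Let $\zeta(s,\cdot)$ be its inverse, and put
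\begin{align*}
 \psi(s,\lambda):=\partial_zw_1(s,\zeta(s,\lambda)),\qquad \varphi(s,\lambda):=\lambda+K-\psi(s,\lambda).
\end{align*}
\begin{enumerate}
\item $\psi$ is continuous on $(0,\infty)\times[0,\infty)$, and $\psi(s,0)=0$.
For $\lambda>0$ it is smooth, $\psi_\lambda\ge1$, $\psi_{\lambda\lambda}\le0$, and
\begin{equation}\label{eq:profile}
 \psi_s=\tfrac12\sigma^2\psi^2\psi_{\lambda\lambda}+r(\lambda+K)\psi_\lambda-r\psi .
\end{equation}
\item $\varphi(s,\cdot)$ is nonincreasing, and $0\le\varphi(s,\lambda)\le\varphi(s,0)=K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho:=\inf\{u\in[0,s]:z+Y_u\le\beta_1(s-u)\}$, with $\inf\varnothing=\infty$.
For every $z'$ we have $v_1(s,z')\ge\E[e^{-r\rho}(K-e^{z'+Y_\rho});\rho\le s]$, with equality at $z'=z$.
The two sides therefore have the same derivative at $z$.
Under the measure $\widehat\Pp$ with density $e^{-rs+Y_s}$, the process $Y$ is again a Brownian motion with drift, and we obtain
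\begin{align*}
 \partial_zw_1(s,z)=e^z\pi(z),\qquad
 \pi(z):=\widehat\Pp\bigl(z+Y_u>\beta_1(s-u)\text{ for all }u\in[0,s]\bigr).
\end{align*}
The function $\pi$ is nondecreasing, and it is positive for $z>\beta_1(s)$.

By Pr\'ekopa's theorem \cite{Prekopa}, the probability that a Gaussian vector shifted by $z(1,\dots,1)$ lies in a fixed convex set is log-concave in $z$.
Apply this to the constraints $z+Y_u\ge\beta_1(s-u)+\varepsilon$ at finitely many times.
Let these times increase to a dense set, and then let $\varepsilon\downarrow0$.
It follows that $\pi$ is log-concave.

Since $w_1\ge e^z-K$, the inverse $\zeta$ exists.
It is jointly continuous, and it is smooth for $\lambda>0$.
At $z=\zeta(s,\lambda)$,
\begin{align*}
 \psi_\lambda=\partial_z\log\partial_zw_1=1+(\log\pi)'\ge1,\qquad
 \psi\psi_{\lambda\lambda}=(\log\pi)''\le0 .
\end{align*}
Applying $\partial_s-\cA$ to the identity $\partial_zw_1=\psi(s,w_1)$ gives \eqref{eq:profile}.
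Finally, $\varphi_\lambda=1-\psi_\lambda\le0$ and $\varphi(s,w_1)=v_1-\partial_zv_1\ge0$.
\end{proof}

\section{Multiple stopping}\label{sec:multiple}
\subsection{Recursive formulation and known results}
Let $0<\delta\le T$ and $d_j:=T-j\delta$.
Put $V^{[0]}\equiv0$, extend all values by zero after time $T$, and define
\begin{align}
 \Psi^{[m-1]}_\delta(t,x)&:=\E_{t,x}\bigl[e^{-r\delta}V^{[m-1]}(t+\delta,X_{t+\delta})\bigr],
 \qquad g^{[m]}_\delta:=g+\Psi_\delta^{[m-1]},\label{eq:reward}\\
 V^{[m]}(t,x)&:=\sup_{\tau\le T-t}\E_{t,x}\bigl[e^{-r\tau}g_\delta^{[m]}(t+\tau,X_{t+\tau})\bigr].\label{eq:value}
\end{align}
By \cite[Lemma~4.6]{Ano}, $V^{[m]}$ is the value of $m$ optional rights with refractory period $\delta$.
By \cite[Theorem~5.10]{Ano}, for each $t<T$ there is $b^{[m]}(t)\in(0,K)$ such that
\begin{align*}
 V^{[m]}(t,x)=g_\delta^{[m]}(t,x)\iff x\le b^{[m]}(t).
\end{align*}
Rights that can never be used have no effect, so we assume $(m-1)\delta\le T$.
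The \emph{deadline strips} of level $m$ are $[0,d_{m-1}]$ and the intervals $(d_j,d_{j-1}]$, $1\le j\le m-1$.
By \cite[Corollary~5.12]{Ano},
\begin{equation}\label{eq:stage}
 b^{[m]}=b^{[j]}\ \text{ on }(d_j,d_{j-1}],\qquad b^{[m]}(d_j)=b^{[j+1]}(d_j),\qquad 1\le j\le m-1 .
\end{equation}

It is thus enough to study each level $k$ up to its own deadline $d_{k-1}$.
We measure time backward from that deadline.
Put $v_0:=0$ and, for $k\ge1$,
\begin{align*}
 v_k(s,z):=V^{[k]}(d_{k-1}-s,e^z),\qquad \beta_k(s):=\log b^{[k]}(d_{k-1}-s).
\end{align*}
Again these functions are defined for all $s\ge0$.
An exercise followed by a refractory period lowers $k$ by one and leaves $s$ unchanged.
Define the \emph{excess value}
\begin{align*}
 w_k:=v_k-\cP_\delta v_{k-1}+e^z-K,
\end{align*}
where $\cP_\delta$ acts on the variable $z$.
This is the marginal-right value $f^{[k]}_\delta:=V^{[k]}-\Psi_\delta^{[k-1]}$ minus the linear payoff $K-x$.
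In these coordinates the results we use read as follows.

\begin{theorem}[Ano \cite{Ano}]\label{th:ano}
Let $k\ge1$.
\begin{enumerate}
\item As a function of $x=e^z$, $v_k$ is convex, nonincreasing and $k$-Lipschitz.
For $s,s'$ in a bounded interval, $|v_k(s,z)-v_k(s',z)|\le C(1+e^z)|s-s'|^{1/2}$.
Moreover,
\begin{align*}
 0\le v_k(s,z)\le k\,v_1(s+(k-1)\delta,z),\qquad (e^z-K)^+\le w_k\le e^z .
\end{align*}
\item $w_k(s,\cdot)$ is nondecreasing on $\R$, and its zero set is $(-\infty,\beta_k(s)]$.
For $k\ge2$ we have $w_k(s,\cdot)\le w_{k-1}(s+\delta,\cdot)$, and hence $\beta_k(s)\ge\beta_{k-1}(s+\delta)$.
\item $\beta_k$ is locally Lipschitz on $(0,\infty)$.
In the sense of distributions on $(0,\infty)\times\R$,
\begin{align*}
 (\partial_s-\cA)v_k=a_k,\qquad\text{where}\quad a_0:=0,\quad
 a_k:=(rK+\cP_\delta a_{k-1})\one_{\{z<\beta_k(s)\}} .
\end{align*}
\item For $k\ge2$, $v_k(0,z)=\max\{g(e^z)+\cP_\delta v_{k-1}(0,z),\ v_{k-1}(\delta,z)\}$.
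\end{enumerate}
\end{theorem}

In the numbering of \cite{Ano}, part (i) comes from Theorem~3.2 and Lemmas~3.3 and~4.1.
Part (ii) comes from the slope bound in the proof of Lemma~4.7 and from Theorems~5.4 and~5.10.
Part (iii) comes from Theorems~5.7 and~5.20, and part (iv) is Lemma~3.4.

\subsection{Tangent intercepts and deadline jumps}
By induction, $a_k$ is bounded, nonnegative and nonincreasing in $z$.
Theorem~\ref{th:ano}(iii) gives
\begin{equation}\label{eq:w-pde}
 (\partial_s-\cA)w_k=-(rK+\cP_\delta a_{k-1})\one_{\{z>\beta_k(s)\}} .
\end{equation}
The right-hand side is bounded, so $\partial_zw_k$ is continuous for $s>0$ by the interior $L^p$ estimates \cite[Chapter~VII]{Lieberman}.
In particular it vanishes at $z=\beta_k(s)$, which is smooth fit.
At $s=0$ there may be a kink, and we use the left derivative $\partial_z^-$.
Put
\begin{align*}
 h_k:=w_k+K-\partial_z^-w_k .
\end{align*}
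In the price variable, $h_k$ is the intercept at $x=0$ of the tangent line to $f_\delta^{[k]}$.

\begin{lemma}[Continuity and tail bounds]\label{lem:basic}
Let $k\ge1$.
\begin{enumerate}
\item As $(s,z)\to(s_0,z_0)$, the ratio $\bigl(w_k(s,z+y)+K\bigr)/\bigl(w_k(s_0,z_0+y)+K\bigr)$ tends to $1$ uniformly in $y\in\R$.
\item For bounded $s$ and every $n\ge0$, $v_k(s,z)\le C_ne^{-nz}$ on $\R$.
\item $h_k$ is upper semicontinuous on $[0,\infty)\times\R$.
For bounded $s$, $h_k\le C\min\{1,e^{-z}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the Lipschitz and H\"older bounds in Theorem~\ref{th:ano}(i) and from $w_k+K\ge\max\{K,e^z\}$.
For (ii), use $v_1(s,z)\le K\,\Pp(\min_{u\le s}Y_u\le\log K-z)$ and the Gaussian tail of the minimum.
For (iii), write
\begin{align*}
 h_k=(v_k-\partial^-_zv_k)-(\cP_\delta v_{k-1}-\partial_z\cP_\delta v_{k-1}).
\end{align*}
The second bracket is continuous and nonnegative.
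By convexity, the left $x$-derivative of $v_k$ is a supremum of continuous difference quotients.
Hence the first bracket is upper semicontinuous.
The difference quotient over $[x/2,x]$ shows that it is at most $2v_k(s,z-\log2)$.
\end{proof}

Put $\Delta_0:=0$ and $\Delta_k:=v_k(0,\cdot)-v_{k-1}(\delta,\cdot)$ for $k\ge1$.
It is convenient to set $w_0:=e^z-K$, so that $h_0=0$.
The definitions then give
\begin{equation}\label{eq:jump}
 w_k(0,\cdot)=w_{k-1}(\delta,\cdot)+\Delta_k-\cP_\delta\Delta_{k-1},\qquad k\ge1 .
\end{equation}

\begin{lemma}[Deadline jumps]\label{lem:jump}
For $k\ge1$, $\Delta_k$ is nonnegative, nonincreasing and not identically zero, and it vanishes on $(\beta_k(0),\infty)$.
For $k\ge2$, $\beta_k(0)>\beta_{k-1}(\delta)$.
\end{lemma}

\begin{proof}
We have $\Delta_1=(K-e^z)^+$.
Let $k\ge2$.
By Theorem~\ref{th:ano}(iv), $\Delta_k\ge0$, and $\Delta_k(z)>0$ forces $z\le\beta_k(0)$, that is, $w_k(0,z)=0$.
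So \eqref{eq:jump} gives
\begin{align*}
 \Delta_k=\bigl(\cP_\delta\Delta_{k-1}-w_{k-1}(\delta,\cdot)\bigr)^+ .
\end{align*}
By induction this function is nonincreasing.
At $\beta_{k-1}(\delta)$ it equals $\cP_\delta\Delta_{k-1}>0$.
It is therefore positive in a neighborhood of that point, which proves the last assertion.
\end{proof}

\section{Blocks of rights and the steepness property}\label{sec:blocks}
\subsection{Block averages}
Put $\varrho:=e^{-r\delta}$ and $S_j:=Y_{j\delta}$.
A \emph{barrier} of level $k$ is an element $c$ of the compact set $\fC_k:=[-\infty,\infty]^{k-1}$, ordered coordinatewise.
It determines the block length
\begin{align*}
 \nu_c:=\min\{j\in\{1,\dots,k-1\}:S_j\ge c_j\},\qquad\min\varnothing:=k .
\end{align*}
All sums over $j<\nu_c$ start at $j=0$.
Let $N_c:=\E\sum_{j<\nu_c}\varrho^j\in[1,k]$, and define
\begin{align*}
 R^k_c(s,z):=\frac1{N_c}\E\sum_{j<\nu_c}\varrho^jw_{k-j}(s,z+S_j),\qquad
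 H^k_c(s,z):=\frac1{N_c}\E\sum_{j<\nu_c}\varrho^jh_{k-j}(s,z+S_j).
\end{align*}
The block length does not depend on $(s,z)$.
Dominated convergence therefore gives $H_c^k=R_c^k+K-\partial_z^-R_c^k$.
The \emph{restricted index} is
\begin{align*}
 I^k_c(s,z):=\min_{c'\le c}R^k_{c'}(s,z).
\end{align*}
The barrier $(-\infty,\dots,-\infty)$ gives $\nu_c=1$, $R_c^k=w_k$ and $H_c^k=h_k$.
Since all excess values of level at least one are nonnegative,
\begin{equation}\label{eq:I-w}
 w_k/k\le I_c^k\le w_k .
\end{equation}

The event $\{\nu_c>j\}$ depends only on $S_1,\dots,S_j$.
For bounded functions $\phi_0,\dots,\phi_k$ and $\nu=\nu_c$, we thus have the telescoping identity
\begin{equation}\label{eq:telescope}
 \E\sum_{j<\nu}\varrho^j(\phi_{k-j}-\cP_\delta\phi_{k-j-1})(z+S_j)
 =\phi_k(z)-\E\bigl[\varrho^\nu\phi_{k-\nu}(z+S_\nu)\bigr].
\end{equation}

\begin{lemma}[Block identities]\label{lem:block}
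Let $k\ge1$.
\begin{enumerate}
\item As functions of $(s,z,c)\in[0,\infty)\times\R\times\fC_k$, $R_c^k$ and $I_c^k$ are continuous and $H_c^k$ is upper semicontinuous.
For bounded $s$, $H_c^k\le Ce^{-z}$ uniformly in $c$.
The function $R^k_c$ is nondecreasing in $z$, and locally Lipschitz in $z$ uniformly in $c$.
\item With $\alpha_c:=N_c^{-1}\E\sum_{j<\nu}\varrho^je^{S_j}$,
\begin{equation}\label{eq:R-v}
 R^k_c+K=\alpha_ce^z+N_c^{-1}\bigl(v_k(s,z)-\E[\varrho^\nu v_{k-\nu}(s,z+S_\nu)]\bigr).
\end{equation}
\item On $\{s>0,\ z>\beta_k(s)\}$, in the sense of distributions,
\begin{equation}\label{eq:R-pde}
 (\partial_s-\cA)R_c^k=-rK-G_c,\qquad G_c(s,z):=N_c^{-1}\E[\varrho^\nu a_{k-\nu}(s,z+S_\nu)].
\end{equation}
The function $G_c$ is bounded and nonnegative.
It is nonincreasing in $z$, and Lipschitz in $z$ uniformly in $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $c^n\to c$, then $\nu_{c^n}\to\nu_c$ almost surely, because $S_1,\dots,S_{k-1}$ have no atoms.
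Dominated convergence gives continuity of $R_c^k$, and hence of $I_c^k=\min_{c'\in\fC_k}R^k_{c\wedge c'}$.
The assertions on $H_c^k$ follow from Lemma~\ref{lem:basic}(iii) and Fatou's lemma.
The last assertion in (i) is inherited from the $w_j$.

Identity \eqref{eq:R-v} is \eqref{eq:telescope} with $\phi_j=v_j(s,\cdot)$.
The operator $\cA$ commutes with translations, and $a_k=0$ on the stated set, so \eqref{eq:R-pde} follows.
For $j\ge1$, the law of $S_j$ restricted to $\{\nu=j\}$ has a bounded density.
By monotonicity, $\int|a_i(s,y+\varepsilon)-a_i(s,y)|\dd y\le\|a_i\|_\infty|\varepsilon|$.
These two facts give the Lipschitz bound on $G_c$.
Its other properties are inherited from the $a_i$.
\end{proof}

The next lemma shortens a block by removing tails of large index.
On $\{\nu_c>j\}$ let
\begin{align*}
 c^{(j)}:=(c_{j+1}-S_j,\dots,c_{k-1}-S_j)\in\fC_{k-j}
\end{align*}
be the barrier seen from step $j$.

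\begin{lemma}[Pruning]\label{lem:prune}
Fix $(s,z)$, $c\in\fC_k$ and $\lambda>0$.
There is a barrier $c'\le c$ with the following properties.
\begin{enumerate}
\item $c'$ minimizes $N_{c''}(R^k_{c''}(s,z)-\lambda)$ over all $c''\le c$.
\item For $1\le j\le k-1$, we have $I^{k-j}_{c^{(j)}}(s,z+S_j)\ge\lambda$ on $\{\nu_{c'}=j<\nu_c\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the problem of minimizing $\E\sum_{j<\nu}\varrho^j(w_{k-j}(s,z+S_j)-\lambda)$ over stopping times $\nu$ of the walk with $1\le\nu\le\nu_c$.
Its backward induction is $\phi_k:=0$ and
\begin{align*}
 \chi_j(y):=w_{k-j}(s,z+y)-\lambda+\cP_\delta\phi_{j+1}(y),\qquad
 \phi_j(y):=\min\{\chi_j(y),0\}\one_{\{y<c_j\}},
\end{align*}
for $j=k-1,\dots,1$.
Inductively, $\phi_j$ is bounded and nondecreasing, and $\chi_j$ is continuous and nondecreasing.
Hence $\{\phi_j<0\}=(-\infty,c_j')$ for some $c'_j\le c_j$.
It is optimal to stop at the first $j$ with $\phi_j(S_j)=0$.
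This time is $\nu_{c'}$, which proves (i).

On $\{\nu_{c'}=j<\nu_c\}$ we have $\chi_j(S_j)\ge0$.
Now $\chi_j(S_j)$ is the least conditional cost of a rule that includes step $j$ and stops by time $\nu_c$.
Therefore $N_{c''}(R^{k-j}_{c''}(s,z+S_j)-\lambda)\ge0$ for every $c''\le c^{(j)}$, which is (ii).
\end{proof}

\subsection{The steepness property}
\begin{theorem}[Steepness of block averages]\label{th:steep}
Let $k\ge1$ and $\theta>(k-1)\delta$.
For all $s\ge0$, $z\in\R$ and $c\in\fC_k$,
\begin{equation}\label{eq:steep}
 H_c^k(s,z)\le\varphi\bigl(s+\theta,I_c^k(s,z)\bigr).
\end{equation}
For $k\ge2$ the inequality also holds with $\theta=(k-1)\delta$.
\end{theorem}

Where $I_c^k=R_c^k$, inequality \eqref{eq:steep} says that $\partial_z^-R_c^k\ge\psi(s+\theta,R_c^k)$.
At such points the block average is at least as steep as $w_1(s+\theta,\cdot)$ at the same height.

\begin{proof}
The last assertion follows from the first by continuity of $\varphi$.
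We argue by induction on $k$.
Assume \eqref{eq:steep} at all levels $1\le j<k$, for every parameter larger than $(j-1)\delta$.
Put
\begin{align*}
 D(s,z,c):=H_c^k(s,z)-\varphi\bigl(s+\theta,I_c^k(s,z)\bigr).
\end{align*}

\emph{Step 1: the stopping region.}
Suppose $w_k(s,z)=0$.
Then $I_c^k(s,z)=0$ by \eqref{eq:I-w}, and $h_k(s,z)\le K$ because $w_k$ is nondecreasing.
The induction hypothesis for blocks of length one gives $h_j\le K$ everywhere for $j<k$.
Hence $H_c^k(s,z)\le K=\varphi(s+\theta,0)$, and $D\le0$.

\emph{Step 2: the deadline.}
Suppose $s=0$ and $z>\beta_k(0)$.
If $k=1$, then $h_1(0,z)=0$ and $D\le0$.
Let $k\ge2$.
By Lemma~\ref{lem:jump}, $\Delta_k$ vanishes near $z$.
For any barrier $c$, \eqref{eq:jump} and \eqref{eq:telescope} therefore give, near $z$,
\begin{equation}\label{eq:R-jump}
 N_cR_c^k(0,\cdot)=\E\sum_{j<\nu_c}\varrho^jw_{k-1-j}(\delta,\cdot+S_j)-\Lambda_c,\qquad
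 \Lambda_c:=\E\bigl[\varrho^{\nu_c}\Delta_{k-\nu_c}(\cdot+S_{\nu_c})\bigr].
\end{equation}
The function $\Lambda_c$ is nonnegative and nonincreasing.

Let $\hat c:=(c_1,\dots,c_{k-2})\in\fC_{k-1}$, so that $\nu_{\hat c}=\nu_c\wedge(k-1)$.
If $c'\le\hat c$, then the level-$k$ barrier $(c',-\infty)$ lies below $c$ and has the same block length as $c'$.
Applying \eqref{eq:R-jump} to it gives $R^{k-1}_{c'}(\delta,z)\ge I^k_c(0,z)$.
Thus
\begin{align*}
 I^{k-1}_{\hat c}(\delta,z)\ge I_c^k(0,z).
\end{align*}
Next use \eqref{eq:R-jump} for $c$ itself, together with $h_0=0$:
\begin{align*}
 N_cH_c^k(0,z)=N_{\hat c}H^{k-1}_{\hat c}(\delta,z)-\Lambda_c(z)+\partial_z^-\Lambda_c(z)
 \le N_{\hat c}H^{k-1}_{\hat c}(\delta,z).
\end{align*}
The induction hypothesis with parameter $\theta-\delta$ bounds the last expression by
\begin{align*}
 N_{\hat c}\,\varphi\bigl(\theta,I^{k-1}_{\hat c}(\delta,z)\bigr)\le N_c\,\varphi\bigl(\theta,I_c^k(0,z)\bigr).
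\end{align*}
Here we used $N_{\hat c}\le N_c$ and Lemma~\ref{lem:profile}(ii).
Hence $D\le0$ at $s=0$.

\emph{Step 3: pruning a maximizer.}
Suppose that $D$ is positive somewhere in $[0,s_1]\times\R\times\fC_k$.
It is upper semicontinuous and at most $Ce^{-z}$.
By Step~1 it is nonpositive for $z\le\beta_1(s_1+(k-1)\delta)$.
So it attains a positive maximum on this set, at a point $(s_0,z_0,c)$.
Steps 1 and 2 show that $s_0>0$ and $\lambda_0:=I_c^k(s_0,z_0)>0$.

Choose $\lambda\in(0,\lambda_0)$ with $\varphi(s_0+\theta,\lambda)<H_c^k(s_0,z_0)$.
Let $c'$ be the barrier given by Lemma~\ref{lem:prune}.
On $\{\nu_{c'}=j<\nu_c\}$, part (ii) of that lemma and the induction hypothesis yield
\begin{align*}
 H^{k-j}_{c^{(j)}}(s_0,z_0+S_j)\le\varphi(s_0+\theta,\lambda)<H_c^k(s_0,z_0).
\end{align*}
By the Markov property, at $(s_0,z_0)$,
\begin{align*}
 N_cH_c^k-N_{c'}H_{c'}^k
 &=\sum_{j=1}^{k-1}\varrho^j\,\E\Bigl[N_{c^{(j)}}H^{k-j}_{c^{(j)}}(s_0,z_0+S_j);\ \nu_{c'}=j<\nu_c\Bigr]\\
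 &\le(N_c-N_{c'})H_c^k .
\end{align*}
Thus $H_{c'}^k\ge H_c^k$ at this point.
Since also $I_{c'}^k\ge I_c^k$, the point $(s_0,z_0,c')$ is again a maximizer of $D$.

We claim that $I_{c'}^k=R_{c'}^k$ in a whole neighborhood of $(s_0,z_0)$.
For every $c''\le c'$, Lemma~\ref{lem:prune}(i) gives, at $(s,z)=(s_0,z_0)$,
\begin{equation}\label{eq:gap}
 \E\sum_{\nu_{c''}\le j<\nu_{c'}}\varrho^j\bigl(w_{k-j}(s,z+S_j)+K\bigr)\le(\lambda+K)(N_{c'}-N_{c''}).
\end{equation}
Fix $\lambda_1\in(\lambda,\lambda_0)$.
By Lemma~\ref{lem:basic}(i), there is a neighborhood, independent of $c''$, in which \eqref{eq:gap} holds with $\lambda_1$ in place of $\lambda$.
As $R^k_{c'}(s_0,z_0)\ge\lambda_0$, we may also assume that $R^k_{c'}>\lambda_1$ there.
In this neighborhood
\begin{align*}
 N_{c'}R^k_{c'}-N_{c''}R^k_{c''}\le\lambda_1(N_{c'}-N_{c''})\le(N_{c'}-N_{c''})R^k_{c'} .
\end{align*}
Hence $R^k_{c''}\ge R^k_{c'}$, which proves the claim.

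\emph{Step 4: the maximum principle.}
Write $R:=R_{c'}^k$ and $G:=G_{c'}$.
Near $(s_0,z_0)$ we now have
\begin{align*}
 D(s,z,c')=Z(s,z):=\psi(s+\theta,R)-R_z .
\end{align*}
Equation \eqref{eq:R-pde} holds there, and it gives $(\partial_s-\cA)R_z=-G_z\in L^\infty$.
So $R$ and $R_z$ belong locally to the parabolic Sobolev space $W^{1,2}_p$ for every $p<\infty$.
In particular $Z$ is continuous.
The chain rule and \eqref{eq:profile} give, almost everywhere,
\begin{align*}
 (\partial_s-\cA)Z
 &=\psi_s-\psi_\lambda\bigl(r(R+K)+G\bigr)-\tfrac12\sigma^2\psi_{\lambda\lambda}R_z^2+r\psi+G_z\\
 &=\tfrac12\sigma^2\psi_{\lambda\lambda}(\psi^2-R_z^2)-\psi_\lambda G+G_z .
\end{align*}
Where $Z>0$ we have $\psi>R_z\ge0$, and all three terms in the last line are nonpositive.
On a small rectangle with top center $(s_0,z_0)$ it follows that
\begin{align*}
 Z_s-\tfrac12\sigma^2Z_{zz}-\mu Z_z\le-rZ\le-\tfrac12rZ(s_0,z_0)<0 .
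\end{align*}
For small $\varepsilon>0$, the function $Z-\varepsilon\bigl((z-z_0)^2+s_0-s\bigr)$ is then a subsolution for the operator on the left.
It has a strict maximum over the closed rectangle at $(s_0,z_0)$.
This contradicts the weak maximum principle, so $D\le0$ everywhere.
\end{proof}

\section{Monotonicity and ordering of the exercise boundaries}\label{sec:boundary}
\subsection{Smoothness away from deadlines}
\begin{proposition}[Smoothness]\label{prop:smooth}
For every $k\ge1$, $\beta_k\in C^\infty(0,\infty)$, and $w_k$ is smooth on $\{s>0,\ z\ge\beta_k(s)\}$ up to the boundary.
Moreover, $\beta_1'<0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

We shall use Hopf's lemma \cite[Chapter~II]{Lieberman} in the following form.
Let $\gamma$ be smooth, and let $u$ be smooth and positive with $(\partial_s-\cA)u\ge0$ on $\{s_0<s\le s_1,\ z>\gamma(s)\}$.
Then $\liminf_{y\downarrow0}u(s_1,\gamma(s_1)+y)/y>0$.

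\subsection{Comparison with the one-right boundary}
\begin{theorem}[Comparison of boundary increments]\label{th:compare}
For $k\ge2$, the function $s\mapsto\beta_k(s)-\beta_1(s+(k-1)\delta)$ is strictly decreasing on $[0,\infty)$.
\end{theorem}

\begin{proof}
Put $\theta:=(k-1)\delta$, and let $I:=\min_{c\in\fC_k}R_c^k$ be the unrestricted index.
Fix $0\le s_0<s_1$.
Translate the one-right solution so that the two boundaries meet at $s_0$:
\begin{align*}
 \eta:=\beta_k(s_0)-\beta_1(s_0+\theta),\qquad U(s,z):=w_1(s+\theta,z-\eta),\qquad
 \gamma(s):=\beta_1(s+\theta)+\eta .
\end{align*}
We must show that $\beta_k(s_1)<\gamma(s_1)$.

\emph{Step 1: $I(s_0,\cdot)\ge U(s_0,\cdot)$.}
Both functions vanish for $z\le\beta_k(s_0)$.
The function $I(s_0,\cdot)$ is locally Lipschitz, and by \eqref{eq:I-w} it is positive for $z>\beta_k(s_0)$.
Take such a $z$ at which it is differentiable, and let $c$ attain the minimum there.
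Then $I=I_c^k=R_c^k$ at this point, while $I\le R_c^k$ everywhere.
Theorem~\ref{th:steep} gives
\begin{align*}
 \partial_zI\ge\partial_z^-R_c^k\ge\psi(s_0+\theta,I).
\end{align*}
Hence $\zeta(s_0+\theta,I(s_0,z))$ is locally Lipschitz on $(\beta_k(s_0),\infty)$, with derivative at least one almost everywhere.
It tends to $\beta_1(s_0+\theta)$ as $z\downarrow\beta_k(s_0)$.
It is therefore at least $z-\eta$, which is the assertion.

\emph{Step 2: $I(s_0,\cdot)\not\equiv U(s_0,\cdot)$.}
Let $\alpha:=\min_c\alpha_c$.
The barrier $(0,-\infty,\dots,-\infty)$ shows that $\alpha<1$.
From $w_j+K\ge e^z$ and \eqref{eq:R-v},
\begin{align*}
 \alpha e^z\le I+K\le\alpha e^z+v_k,\qquad\text{while}\qquad U+K=e^{z-\eta}+v_1(s+\theta,z-\eta).
\end{align*}
Suppose that $I$ and $U$ agree at $s_0$.
Letting $z\to\infty$ gives $e^{-\eta}=\alpha$, so $\eta>0$.
It follows that
\begin{align*}
 v_1(s_0+\theta,z-\eta)\le v_k(s_0,z)\le k\,v_1(s_0+\theta,z),\qquad z\in\R .
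\end{align*}
Thus $v_1(s_0+\theta,n\eta)\ge k^{-n}v_1(s_0+\theta,0)$ for all $n\ge0$.
Since $v_1(s_0+\theta,0)>0$, this contradicts Lemma~\ref{lem:basic}(ii).

\emph{Step 3: a minimizing block has no delayed cost.}
Let $s>0$ and $\lambda:=I(s,z)>0$.
Apply Lemma~\ref{lem:prune} to this $\lambda$ and the barrier $(\infty,\dots,\infty)$.
The minimum in part (i) is zero, so $R_{c'}^k(s,z)=I(s,z)$.
By part (ii) and \eqref{eq:I-w}, we have $w_{k-j}(s,z+S_j)\ge\lambda$ on $\{\nu_{c'}=j\}$ for every $j<k$.
By Lemma~\ref{lem:basic}(i), these quantities remain positive when $(s,z)$ varies in a deterministic neighborhood.
Since $a_i$ vanishes where $w_i>0$, and $a_0=0$, we get $G_{c'}=0$ in that neighborhood.

Thus at every point with $s>0$ and $I>0$, the index is touched from above by a smooth local solution $R$ of $(\partial_s-\cA)R=-rK$.

\emph{Step 4: $I\ge U$ on $\Omega:=\{s_0\le s\le s_1,\ z\ge\gamma(s)\}$.}
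For $\varepsilon>0$ put $\Theta:=I-U+\varepsilon e^z$.
It is positive at $s=s_0$ and on $z=\gamma(s)$.
Since $e^z-K\le w_j\le e^z$, each of $I$ and $U$ changes by at most $K$ as $s$ varies.
So $I-U\ge-2K$, and $\Theta\to\infty$ as $z\to\infty$, uniformly in $s$.
If $\Theta$ takes a negative value, it therefore has a negative minimum at a point $(s,z)$ with $s>s_0$ and $z>\gamma(s)$.

Suppose first that $I(s,z)=0$.
Then $w_k(s,z)=0$, and $0\le I\le w_k$ together with smooth fit gives $\partial_zI(s,z)=0$.
Hence $U_z=\varepsilon e^z<U$ at this point.
This is impossible, because $U_z=\psi(s+\theta,U)\ge U$ by Lemma~\ref{lem:profile}(i).

Suppose next that $I(s,z)>0$, and take $R$ from Step~3.
The function $R-U+\varepsilon e^z$ solves the homogeneous equation near $(s,z)$, and it has a negative minimum there over a backward neighborhood.
At such a minimum $(\partial_s-\cA)(R-U+\varepsilon e^z)\le r\Theta<0$, a contradiction.
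Letting $\varepsilon\downarrow0$ proves the assertion.

\emph{Step 5: strictness.}
By Steps 1 and 2 there is a continuous function $u_0\not\equiv0$, compactly supported in $(\gamma(s_0),\infty)$, with $0\le u_0\le(I-U)(s_0,\cdot)$.
Let $u$ be the bounded solution of $(\partial_s-\cA)u=0$ in $\Omega$ with initial value $u_0$ and zero lateral values.
It is positive for $s>s_0$ and $z>\gamma(s)$.

Repeat Step~4 with $U+u$ in place of $U$.
The case $I(s,z)=0$ does not arise, since we already know that $I\ge U>0$ for $z>\gamma(s)$.
We obtain $w_k\ge I\ge u$ on $\Omega$.
By Hopf's lemma,
\begin{align*}
 \liminf_{y\downarrow0}\frac{w_k(s_1,\gamma(s_1)+y)}{y}>0 .
\end{align*}
In view of smooth fit, this excludes $\gamma(s_1)\le\beta_k(s_1)$.
\end{proof}

\begin{remark}[The one-right case]
Steps 1, 3 and 4 also apply to $k=1$ with any $\theta>0$.
They show that $\beta_1(s)-\beta_1(s+\theta)$ is nonincreasing in $s$.
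This is the known convexity of $\beta_1$ \cite{Ekstrom,CCJZ}, which we have not used.
\end{remark}

\subsection{The main theorem}
\begin{theorem}[Monotonicity, smoothness and strict ordering]\label{th:main}
Let $r,\sigma,K,\delta>0$, $m\ge2$ and $(m-1)\delta\le T$.
Let $J$ be the strip $[0,d_{m-1}]$ or one of the strips $(d_j,d_{j-1}]$ with $2\le j\le m-1$.
\begin{enumerate}
\item The ratio $b^{[m]}/b^{[1]}$ is strictly increasing on $J$.
\item $b^{[m]}$ is continuous and strictly increasing on $J$.
Except possibly at the right endpoint of $J$, it is of class $C^\infty$ and
\begin{align*}
 \frac{\mathrm d}{\mathrm dt}\log b^{[m]}(t)\ge\frac{\mathrm d}{\mathrm dt}\log b^{[1]}(t)>0 .
\end{align*}
\item $b^{[m]}>b^{[m-1]}$ on $[0,d_{m-1}]$, and $b^{[m]}(d_j)>b^{[m]}(d_j+)$ for $1\le j\le m-1$.
\end{enumerate}
On the remaining strip $(d_1,T]$ we have $b^{[m]}=b^{[1]}$, and {\rm(ii)} holds there as well.
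\end{theorem}

\begin{proof}
\emph{Step 1: monotonicity and smoothness.}
By \eqref{eq:stage} there is $k\ge2$ such that $J\subset[0,d_{k-1}]$ and $b^{[m]}=b^{[k]}$ on $J$.
For $t=d_{k-1}-s\in J$,
\begin{align*}
 \log\frac{b^{[m]}(t)}{b^{[1]}(t)}=\beta_k(s)-\beta_1(s+(k-1)\delta).
\end{align*}
Theorem~\ref{th:compare} gives (i).
Together with Proposition~\ref{prop:smooth}, it gives all of (ii) except continuity at the right endpoint.

\emph{Step 2: continuity at the deadline.}
By monotonicity, $\beta_k(s)\le\beta_k(0+)\le\beta_k(0)$ for $s>0$.
Suppose that the second inequality is strict.
Take a test function $\phi\ge0$ of integral one supported in $(\beta_k(0+),\beta_k(0))$.
With $\cA^*$ the formal adjoint of $\cA$, equation \eqref{eq:w-pde} gives
\begin{align*}
 0\le\int w_k(s,z)\phi(z)\dd z\le\int_0^s\Bigl(\int w_k(s',z)\cA^*\phi(z)\dd z-rK\Bigr)\dd s' .
\end{align*}
Since $w_k(s',\cdot)\to0$ uniformly on the support of $\phi$ as $s'\downarrow0$, the right-hand side is negative for small $s$.
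This is a contradiction.

\emph{Step 3: strict ordering.}
We show that $\beta_k(s)>\beta_{k-1}(s+\delta)$ for all $k\ge2$ and $s\ge0$.
The case $s=0$ is in Lemma~\ref{lem:jump}.
For $s>0$ put $e_j(s,z):=a_j(s,z)-a_{j-1}(s+\delta,z)$.
Then $e_1=a_1$, and for $j\ge2$ the weak ordering in Theorem~\ref{th:ano}(ii) gives
\begin{align*}
 e_j\ge\one_{\{z<\beta_{j-1}(s+\delta)\}}\cP_\delta e_{j-1}.
\end{align*}
By induction, $\cP_\delta e_j>0$ everywhere for all $j\ge1$.

The function $F(s,z):=w_{k-1}(s+\delta,z)-w_k(s,z)$ is nonnegative.
For $z>\beta_k(s)$ it satisfies $(\partial_s-\cA)F=\cP_\delta e_{k-1}>0$, so it is positive there.
If the two boundaries met at some $s>0$, smooth fit would give $F=F_z=0$ at the common point.
This contradicts Hopf's lemma.

The first assertion of (iii) is the case $k=m$.
The second follows from \eqref{eq:stage}, which gives $\log b^{[m]}(d_j)=\beta_{j+1}(0)$ and $\log b^{[m]}(d_j+)=\beta_j(\delta)$.
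\end{proof}

\begin{remark}[Verification]
The verification theorem \cite[Theorem~6.3]{Ano} applies to candidate pairs whose boundary is continuous and nondecreasing on $[0,d_{m-1}]$, and whose value has derivatives extending continuously to that boundary before $d_{m-1}$.
Theorem~\ref{th:main} and Proposition~\ref{prop:smooth} show that $(V^{[m]},b^{[m]})$ is such a pair.
This supplies the existence statement that accompanies that uniqueness result.
\end{remark}

We close the section by showing that Theorem~\ref{th:main} cannot be obtained from the sufficient condition in \cite[Corollary~5.12]{Ano}, which requires $f_\delta^{[m]}$ to be nonincreasing in time.

\begin{proposition}[Failure of the sufficient condition]\label{prop:fail}
Let $m\ge2$, $d_{m-1}>0$ and $x>b^{[m]}(d_{m-1})$.
Then $f_\delta^{[m]}(t,x)<f_\delta^{[m]}(d_{m-1},x)$ for all $t<d_{m-1}$ sufficiently close to $d_{m-1}$.
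\end{proposition}

\begin{proof}
Put $z=\log x$.
Duhamel's formula for $v_{m-1}$ on $[s,s+\delta]$ gives
\begin{align*}
 f_\delta^{[m]}(d_{m-1}-s,x)=\bigl(v_m(s,z)-v_{m-1}(s+\delta,z)\bigr)
 +\int_0^\delta\cP_{\delta-u}a_{m-1}(s+u,z)\dd u .
\end{align*}
The bracket is bounded.
On $\{z>\beta_m(0)\}$ it solves the homogeneous equation and vanishes at $s=0$.
It is therefore bounded by a constant times $\Pp(z+\min_{u\le s}Y_u\le\beta_m(0))=o(s)$.

All $\beta_j$ are decreasing, so by induction all $a_j$ are nonincreasing in $s$.
Moreover, $a_{m-1}(u,\cdot)-a_{m-1}(s+u,\cdot)\ge rK$ between $\beta_{m-1}(s+u)$ and $\beta_{m-1}(u)$.
Since $\beta_{m-1}'<0$, the length of this interval is at least a positive constant times $s$, for $u\in[\delta/4,\delta/2]$ and small $s$.
Thus the integral falls below its value at $s=0$ by at least a positive constant times $s$.
\end{proof}

\section{Random termination}\label{sec:termination}
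Suppose that the contract ends at an independent exponential time of rate $\kappa>0$.
By \cite[Proposition~7.5]{Ano}, the value $\bar V^{[m]}$ and the stopping reward $\bar g_\delta^{[m]}$ are given by \eqref{eq:reward}--\eqref{eq:value} with discount rate $r+\kappa$ and unchanged asset dynamics.
By the same result, they are continuous on each deadline strip.
With one right, termination can only enlarge the exercise region.
With several rights this is no longer true.

\begin{proposition}[Termination can delay exercise]
Fix $\sigma,K,\delta,\kappa>0$.
There is $r_0>0$ such that the following holds whenever $0<r<r_0$, $m\ge2$, $T>\delta$ and $T\ge(m-1)\delta$.
For $x=Ke^{-2r\delta}$ and all $t\le d_1$ sufficiently close to $d_1$,
\begin{align*}
 x<b^{[m]}(t)\qquad\text{and}\qquad\bar V^{[m]}(t,x)>\bar g_\delta^{[m]}(t,x).
\end{align*}
In particular, if the exercise region with termination at such a time is an interval $(0,\bar b^{[m]}(t)]$, then $\bar b^{[m]}(t)<b^{[m]}(t)$.
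\end{proposition}

\begin{proof}
Put $Q\phi(x):=e^{-(r+\kappa)\delta/2}\E[\phi(xe^{Y_{\delta/2}})]$.
Then $\bar g_\delta^{[m]}(d_1,\cdot)=g+Q^2g$.
Using a single right, either at $T-\delta/2$ or at $T$, gives $\bar V^{[m]}(d_1,\cdot)\ge Q\max\{g,Qg\}$.
Hence
\begin{align*}
 (\bar V^{[m]}-\bar g_\delta^{[m]})(d_1,x)\ge Q\bigl[(g-Qg)^+\bigr](x)-g(x).
\end{align*}
The right-hand side is continuous in $(r,x)\in[0,\infty)\times(0,\infty)$.
It is positive at $(0,K)$, because $g(K)=0$ and $(g-Qg)(y)\ge K(1-e^{-\kappa\delta/2})-y>0$ for small $y$.
So it is positive at $(r,Ke^{-2r\delta})$ for small $r$.

On the other hand, \cite[Corollary~4.3]{Ano} gives $\Delta_2(z)\ge(Ke^{-r\delta}-e^z)^+$.
By Lemma~\ref{lem:jump} and \eqref{eq:stage}, $b^{[m]}(d_1)\ge Ke^{-r\delta}>x$.
Both strict inequalities therefore hold at $t=d_1$.
They persist slightly before $d_1$, by Theorem~\ref{th:main}(ii) and the continuity of $\bar V^{[m]}-\bar g_\delta^{[m]}$ on the strip.
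\end{proof}

\appendix
\section{Higher regularity of the boundary}\label{app:smooth}
\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
We argue by induction on $k$.
Assume that $\ell:=rK+\cP_\delta a_{k-1}$ is smooth on $(0,\infty)\times\R$, and that each of its derivatives is bounded when $s$ stays in a compact subset of $(0,\infty)$.
This holds for $k=1$.
Write $w=w_k$ and $\beta=\beta_k$.
By \eqref{eq:w-pde}, $w$ is smooth for $z>\beta(s)$.

For a function $\phi$ put $\widehat\phi(s,y):=\phi(s,\beta(s)+y)$, and let $p:=\widehat{w_z}$ and $q:=\widehat{w_s}$.
Since $\beta$ is locally Lipschitz, almost everywhere on $\{y>0\}$ we have
\begin{equation}\label{eq:flat}
 (\partial_s-\cA-\beta'\partial_y)p=-\widehat{\ell_z},\qquad
 (\partial_s-\cA-\beta'\partial_y)q=-\widehat{\ell_s},
\end{equation}
where $\cA$ now acts on $y$.
The coefficients and the right-hand sides are locally bounded.
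We use the boundary $L^p$ theory \cite[Chapter~VII]{Lieberman} as follows.
If a strong solution of such an equation is continuous up to $y=0$ and vanishes there, then it is locally in $W^{1,2}_n$ up to $y=0$ for every $n<\infty$.
In particular its $y$-derivative is H\"older continuous up to $y=0$.

\emph{Step 1: the boundary velocity.}
By smooth fit the preceding statement applies to $p$.
Hence $q=\frac12\sigma^2p_y+\mu p-r\widehat w-\widehat\ell$ is continuous up to $y=0$.
Integrate $\partial_s\widehat w=q+\beta'p$ over a time interval and let $y\downarrow0$.
This gives $q(s,0)=0$, and so $p_y(s,0)=2\widehat\ell(s,0)/\sigma^2>0$.

The $L^p$ statement now applies to $q$ as well.
Integrating $\partial_sp=q_y+\beta'p_y$ in time and letting $y\downarrow0$, we find
\begin{equation}\label{eq:stefan}
 \beta'(s)=-\frac{\sigma^2q_y(s,0)}{2\ell(s,\beta(s))} .
\end{equation}
Thus $\beta'\in C^{l/2}_{\rm loc}$ for some $l\in(0,1)$.

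\emph{Step 2: the bootstrap.}
Suppose that $\beta'\in C^{l/2}_{\rm loc}$ for a noninteger $l>0$.
The coefficients and the right-hand sides in \eqref{eq:flat} then lie in the parabolic H\"older class of order $l$.
By the boundary Schauder estimates \cite[Chapter~IV]{LSU}, $p$ and $q$ lie in the class of order $l+2$ up to $y=0$.
Hence $q_y(\cdot,0)\in C^{(l+1)/2}_{\rm loc}$, and \eqref{eq:stefan} gives $\beta'\in C^{(l+1)/2}_{\rm loc}$.
By iteration $\beta$ is smooth, and $w$ is smooth up to the boundary.

\emph{Step 3: closing the induction.}
If $n_\delta$ is the Gaussian density of $Y_\delta$, then
\begin{align*}
 \cP_\delta a_k(s,z)=\varrho\int_{-\infty}^0\ell(s,\beta(s)+y)\,n_\delta(\beta(s)+y-z)\dd y .
\end{align*}
Differentiation under the integral gives the induction hypothesis at level $k+1$.

Finally let $k=1$.
Then $q=\widehat{\partial_sv_1}$ is nonnegative and solves the homogeneous equation.
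It does not vanish identically on any time interval $(0,s)$, because $v_1(s,z)>0=v_1(0,z)$ for $z>\log K$.
By the strong maximum principle, $q>0$ for $y>0$.
Hopf's lemma gives $q_y(s,0)>0$, and \eqref{eq:stefan} gives $\beta_1'<0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ano} K.~Ano, Multiple stopping and exercise boundaries for American put options, arXiv:2610.30637 (2026).
\bibitem{AnoGRW} K.~Ano, Multiple stopping options on a geometric random walk, arXiv:2609.30239 (2026).
\bibitem{AnoIto} K.~Ano, Multiple stopping problems for one-dimensional It\^o diffusions, arXiv:2612.43134 (2026).
\bibitem{Bender} C.~Bender, Primal and dual pricing of multiple exercise options in continuous time, \emph{SIAM J. Financial Math.} 2 (2011), 562--586.
\bibitem{CT} R.~Carmona and N.~Touzi, Optimal multiple stopping and valuation of swing options, \emph{Math. Finance} 18 (2008), 239--268.
\bibitem{CCJZ} X.~Chen, J.~Chadam, L.~Jiang and W.~Zheng, Convexity of the exercise boundary of the American put option on a zero dividend asset, \emph{Math. Finance} 18 (2008), 185--197.
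\bibitem{DK} T.~De~Angelis and Y.~Kitapbayev, On the optimal exercise boundaries of swing put options, \emph{Math. Oper. Res.} 43 (2018), 252--274.
\bibitem{DL} T.~De~Angelis and D.~Lamberton, A probabilistic approach to continuous differentiability of optimal stopping boundaries, arXiv:2405.16636 (2024).
\bibitem{Ekstrom} E.~Ekstr\"om, Convexity of the optimal stopping boundary for the American put option, \emph{J. Math. Anal. Appl.} 299 (2004), 147--156.
\bibitem{FM} P.~C.~Fife and J.~B.~McLeod, A phase plane discussion of convergence to travelling fronts for nonlinear diffusion, \emph{Arch. Rational Mech. Anal.} 75 (1981), 281--314.
\bibitem{Gittins} J.~C.~Gittins, Bandit processes and dynamic allocation indices, \emph{J. Roy. Statist. Soc. Ser. B} 41 (1979), 148--177.
\bibitem{Jacka} S.~D.~Jacka, Optimal stopping and the American put, \emph{Math. Finance} 1 (1991), 1--14.
\bibitem{KPP} A.~Kolmogorov, I.~Petrovskii and N.~Piskunov, \'Etude de l'\'equation de la diffusion avec croissance de la quantit\'e de mati\`ere et son application \`a un probl\`eme biologique, \emph{Bull. Univ. Moscou, S\'er. Internat. A} 1 (1937), 1--25.
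\bibitem{LSU} O.~A.~Ladyzhenskaya, V.~A.~Solonnikov and N.~N.~Ural'tseva, \emph{Linear and Quasilinear Equations of Parabolic Type}, American Mathematical Society, 1968.
\bibitem{Lieberman} G.~M.~Lieberman, \emph{Second Order Parabolic Differential Equations}, World Scientific, 1996.
\bibitem{Milazzo} A.~Milazzo, On the monotonicity of the stopping boundary for time-inhomogeneous optimal stopping problems, arXiv:2301.05458 (2023).
\bibitem{PS} G.~Peskir and A.~Shiryaev, \emph{Optimal Stopping and Free-Boundary Problems}, Birkh\"auser, 2006.
\bibitem{Prekopa} A.~Pr\'ekopa, On logarithmic concave measures and functions, \emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.
\bibitem{Schaeffer} D.~G.~Schaeffer, A new proof of the infinite differentiability of the free boundary in the Stefan problem, \emph{J. Differential Equations} 20 (1976), 266--269.
\end{thebibliography}

\end{document}
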